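# Specialization at every local minimum of equal-width ReLU networks with an orthonormal teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide two-layer network first learns the linear and quadratic parts of its target, and only later aligns individual neurons with individual target features. We ask whether this second stage, specialization, can stall halfway. We consider the population loss of a student with $k$ neurons and fixed equal readouts, learning $k\le d$ orthonormal teacher neurons from $d$-dimensional Gaussian inputs. For ReLU this loss is known to have spurious local minima. We prove that every local minimum lies within a bounded Frobenius distance of a signed permutation of the teacher. Its loss is $O(1/k)$, compared with $\Theta(1)$ on the unspecialized plateau. This holds for ReLU with unconstrained, globally normalized or unit-norm weights, and for softplus and GELU with unit-norm weights. The order $1/k$ is optimal for unconstrained ReLU. For unit-norm weights the result extends to approximate minima. In that setting, noisy minibatch SGD specializes in polynomial time from any initialization, and ReLU gradient flow specializes from almost every initialization. No overparameterization is needed, and the width may equal the dimension.

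## I. Introduction

Since the work of Saad and Solla [1], learning in committee machines has been described as a plateau followed by specialization. Zhou, Barbier and Goldt [2] recently extended this picture to networks whose width $k$ is proportional to the input dimension $d$. In their description, the student first matches the linear and quadratic Hermite components of the teacher. This fixes its weights up to a rotation. Higher components then drive a slow motion along the remaining rotations, and individual neurons begin to align with the teacher. The fast low-order dynamics filters gradient noise during this motion, an effect they call quadratic shielding.

Their analysis estimates when specialization begins. It resumes in a final refinement phase, where a one-to-one matching of student and teacher neurons is assumed. For ReLU-like activations, it predicts that the matched overlaps converge to $\pm1$. It leaves open whether such a matching ever forms. Training could stop with a fraction of the neurons unaligned, shared between teacher neurons, or crowded onto the same one.

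This concern is concrete. Safran and Shamir [3] proved that the ReLU loss has spurious local minima even for an orthonormal teacher and a student of equal width. Several symmetric families of minima have since been described in detail [4–6]. To our knowledge, however, no result for this model controls all local minima at large width.

Here we give such a result. With an orthonormal teacher, every local minimum matches all but a bounded number of student neurons to distinct teacher neurons, up to sign. All spurious minima therefore have vanishing loss at large width.

### A. Contributions

Throughout, inputs are Gaussian, the teacher has $k\le d$ orthonormal neurons, the student has the same width, and the readouts are fixed and equal.

(i) *Specialization at every local minimum.* Every local minimum of the population loss is within Frobenius distance $O(1)$ of a signed permutation of the teacher, whose norm is $\sqrt k$. Its loss is $O(1/k)$. For ReLU, this covers the unconstrained model of [3] and the global normalization of [2]. With unit-norm neurons, it covers a class that also contains softplus and GELU (Theorem 1).

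(ii) *Instability of all other states.* With unit-norm neurons, every configuration that is not specialized has a non-negligible gradient or a direction of negative curvature. The curvature bound has the optimal order (Theorem 2).

(iii) *Guarantees for training.* With unit-norm ReLU, softplus or GELU neurons, noisy minibatch SGD specializes in polynomial time. With unit-norm ReLU neurons, plain gradient flow converges to a specialized state from almost every initialization (Theorem 3).

We do not treat the i.i.d. Gaussian teacher of [2], and we do not prove the timescale predicted there.

### B. Further related work

*Minima of ReLU committee machines.* The landscape is understood for two neurons [7] and near the global minima [8]. Arjevani and Field [4, 5] constructed families of spurious minima with prescribed symmetry and computed their losses and Hessians. Huang, Loureiro and Sarao Mannelli [6] organized the minima found in simulations by the number of anti-aligned neurons, using a block-symmetric ansatz. Theorem 1 assumes no symmetry and no initial proximity to the teacher.

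*Guarantees in modified settings.* Earlier recovery results use a tensor initialization [9], a specially designed loss [10], or an overparameterized student [11]. Ren, Nichani, Wu and Lee [12] analyze online SGD for orthogonal teachers of width at most a small power of $d$, with even activations that have no quadratic component. At extensive width, gradient flow has been analyzed for the purely quadratic activation [13], where individual neurons cannot be identified.

*Methods.* Zhai et al. [14] conjectured that signed permutations are the only local maximizers of the entrywise $\ell^4$ norm on the orthogonal group. Boumal [15] and Jin [16] proved this. We borrow from [16] the plane rotation attached to a largest entry. Our student is not orthogonal, and its linear component creates spurious minima, so further arguments are needed. The use of a matrix of Lagrange multipliers and a dimension count is familiar from Burer–Monteiro factorizations [17]. Our analysis of noisy SGD follows the saddle-escape argument of [18].

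## II. Teacher–student setup and stability equations

### A. Architecture and activation

*Task.* Inputs are $x\sim\mathsf N(0,I_d)$. By rotational invariance, we take the teacher neurons to be the coordinate vectors $e_1,\dots,e_k$. The teacher, student and loss are
$$
y^0=\frac1{\sqrt k}\sum_{i=1}^k\sigma(x_i),\qquad y=\frac1{\sqrt k}\sum_{j=1}^k\sigma(w_j\cdot x),\qquad \mathcal L=\mathbb E(y-y^0)^2 .
$$

*Activation.* Let $\mu_\ell=\mathbb E[\sigma(z)\mathrm{He}_\ell(z)]$ for $z\sim\mathsf N(0,1)$. Assume that $\mu_2\ne0$, and set
$$
\gamma_\ell=\frac{\mu_\ell^2}{\mu_2^2\,\ell!},\qquad K(t)=\sum_{\ell\ge0}\gamma_\ell t^\ell=\gamma_0+\gamma_1t+\frac{t^2}2+H(t).
$$
We call $\sigma$ *ReLU-like* if $\mu_4\neq0$, if $\mu_\ell=0$ for all odd $\ell\ge3$, and if
$$
H'(t)\le\arcsin t-t\qquad(0\le t\le1).\tag{1}
$$
Thus the quadratic component dominates the higher ones at least as strongly as it does for ReLU.

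Equality holds in (1) for $\sigma(z)=az+b|z|$ with $b\ne0$. We call these activations *piecewise linear*; they include ReLU and leaky ReLU. Softplus and GELU are also ReLU-like (Appendix A).

*Normalization.* We consider three parameter spaces:

- **(S)** $|w_j|=1$ for every $j$, with $\sigma$ ReLU-like;
- **(F)** $\sum_j|w_j|^2=k$, with $\sigma$ piecewise linear;
- **(U)** unconstrained weights, with $\sigma$ piecewise linear.

### B. Overlaps

Write $w_j=n_ju_j$ with $n_j\ge0$ and $|u_j|=1$. The normalized overlaps are $U_{ji}=u_j\cdot e_i$ and $q_{jm}=u_j\cdot u_m$, with all indices in $[k]$. The Hermite expansion gives $\mathcal L=2\mu_2^2E/k$, where
$$
E=\frac12\sum_{j,m}n_jn_mK(q_{jm})-\sum_{j,i}n_jK(U_{ji})+\frac12\sum_{i,i'}K(\delta_{ii'}).\tag{2}
$$
On the plateau, only the components of degree at most two have been learned, and $\mathcal L\to2\mu_2^2H(1)$. For ReLU this value is $(\pi-3)/(2\pi)$.

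As in [2], alignment up to sign is measured by
$$
Q^{01}_{W_2}=\frac1k\max_{\pi\in S_k}\sum_j(w_j\cdot e_{\pi(j)})^2 .
$$

### C. The stress matrix and shielded directions

Define
$$
K_2(t)=\frac{t^2}{2}+H(t),\quad h=H',\quad g(t)=t+h(t),\quad \phi(t)=\frac{h(t)}t,\quad f(t)=t\,h(t).
$$
Let $\nu_j=\sqrt{n_j}$, and let $A\in\mathbb R^{k\times d}$ have rows $\nu_ju_j$. In case (S), $A$ is the weight matrix. Let $P^\perp$ project onto the orthogonal complement of the teacher span. Put $\mathbf 1=\sum_{i\le k}e_i$ and $\Delta=A^\top\nu-\mathbf 1$, which is the error in the linear component.

If the norms $n_j>0$ are frozen, then $A$ ranges over a product of spheres. Up to a constant,
$$
E=\frac{\gamma_1}2|\Delta|^2+\frac12\|AP^\perp\|_F^2+\frac12\sum_{j\ne m}n_jn_mK_2(q_{jm})-\sum_{j,i}n_jH(U_{ji}).
$$
Its Riemannian gradient is
$$
\nabla=MA+AP^\perp+\gamma_1\nu\Delta^\top-G.\tag{3}
$$
Here $G_{ji}=\nu_jh(U_{ji})$ for $i\le k$, and the other columns of $G$ vanish. The symmetric *stress matrix* $M$ has entries $M_{jm}=\nu_j\nu_mg(q_{jm})$ for $j\neq m$. Its diagonal holds the Lagrange multipliers
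$$
\lambda_j=r_j-\alpha_j-|P^\perp u_j|^2-\gamma_1\Delta\cdot u_j,\tag{4}
$$
where
$$
r_j=\sum_if(U_{ji}),\qquad \alpha_j=\sum_{m\ne j}n_mq_{jm}\,g(q_{jm}).
$$
The Riemannian Hessian in a tangent direction $X$ is
$$
\begin{aligned}
\operatorname{Hess}[X]={}&\operatorname{tr}X^\top MX-\sum_{j,i}h'(U_{ji})X_{ji}^2+\gamma_1|X^\top\nu|^2+\|XP^\perp\|_F^2\\
&+\frac12\sum_{j\ne m}g'(q_{jm})\,(XA^\top+AX^\top)_{jm}^2 .
\end{aligned}\tag{5}
$$

We call $X$ *shielded* if
$$
XA^\top+AX^\top=0,\qquad X^\top\nu=0,\qquad XP^\perp=0.
$$
Such an $X$ is tangent, and the last three terms of (5) vanish. On the plateau manifold of [2], the shielded directions are exactly the tangent directions of that manifold. The definition, however, makes sense at every configuration.

Since $h'\ge3\phi$, the bound $\operatorname{Hess}\succeq-\varepsilon$ implies
$$
3\sum_{j,i}\phi(U_{ji})X_{ji}^2\le\operatorname{tr}X^\top(M+\varepsilon)X\qquad\text{for every shielded }X.\tag{6}
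$$
The main examples are the plane rotations
$$
X=A(vp^\top-pv^\top),\qquad v,p\in\mathcal V:=\operatorname{span}(e_1,\dots,e_k)\cap(A^\top\nu)^\perp .\tag{7}
$$

## III. Results: specialization runs to completion

### A. All local minima are specialized

**Theorem 1.** *In each of the cases* (S), (F) *and* (U), *there is a constant $C$, depending only on $\sigma$, with the following property. For all $k\le d$ and every local minimum of $\mathcal L$, there are a permutation $\pi$ and signs $\varsigma_j\in\{\pm1\}$ such that*
$$
\sum_{j=1}^k|w_j-\varsigma_je_{\pi(j)}|^2\le C,\qquad \mathcal L\le\frac Ck,\qquad \big|Q^{01}_{W_2}-1\big|\le\frac Ck .\tag{8}
$$

In particular, at most $C/\delta^2$ neurons are farther than $\delta$ from their signed teacher neuron. The matched overlaps concentrate on $\{-1,+1\}$, as the refinement analysis of [2] predicts. Many-to-one matching can affect only a bounded number of neurons.

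The order of the loss bound is optimal. For unconstrained ReLU, the type A minima of [4, Theorem 2] have $k\mathcal L\to1-2/\pi$ in our normalization.

### B. All other states are unstable

**Theorem 2.** *In case* (S), *there are constants $\varepsilon_0>0$ and $C$, depending only on $\sigma$, such that* (8) *holds at every configuration with*
$$
\|\nabla\|_F\le\frac{\varepsilon_0}{\sqrt k},\qquad \operatorname{Hess}\succeq-\frac{\varepsilon_0}k .\tag{9}
$$

The curvature scale $1/k$ cannot be improved. For $k=d=4^m$, take $A=(\tfrac12\mathbf 1_4\mathbf 1_4^\top-I_4)^{\otimes m}$. This matrix is orthogonal, has entries $\pm k^{-1/2}$, and has $\Delta=0$. Hence $M=\phi(k^{-1/2})I$ and $G=MA$, so $\nabla=0$. Its loss tends to the plateau value, while (5) gives $\operatorname{Hess}\succeq-h'(k^{-1/2})=-O(1/k)$.

### C. Consequences for training

Let $\mathsf P$ normalize each row of a matrix. By *noisy minibatch SGD* we mean
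$$
W_{t+1}=\mathsf P\big(W_t-\eta\widehat\nabla_t+\varrho\,\Xi_t\big).\tag{10}
$$
Here $\widehat\nabla_t$ is the usual unbiased estimate of (3) from $n_{\rm b}$ fresh samples, and $\Xi_t$ has independent uniform $\pm1$ entries.

**Theorem 3.** *Consider case* (S).

(a) *If $\sigma$ is piecewise linear, then from almost every initialization, population gradient flow converges to a point satisfying* (8).

(b) *If $\sigma$ is piecewise linear, softplus or GELU, one can choose $\eta^{-1},\varrho^{-1},n_{\rm b}$ and $T$, all polynomial in $d$, so that the following holds from any initialization. An iterate of* (10) *chosen uniformly among the first $T$ satisfies* (8) *with probability at least $1-1/d$.*

### D. Why specialization cannot stall

The proofs are in the appendices. They follow four steps.

*The obstructions have bounded rank.* A dimension count and (6) show that $M$ has at most two negative eigenvalues at a local minimum. The linear component exerts a force of rank one and bounded norm. Together, these facts make the student well conditioned outside a subspace of bounded dimension (Appendices B and C).

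*Nearly aligned neurons are accurate.* The near-positivity of $M$ bounds the total squared error of all neurons that are close to a signed teacher neuron (Appendix D).

*Intermediate overlaps are unstable.* Suppose that many overlaps are bounded away from $0$ and $\pm1$. Then one of them is unaffected by the bounded-rank obstructions. We rotate in the plane spanned by its teacher neuron and the dual vector of its student neuron. This contradicts stability, and it is here that the constants in (1) matter most (Appendix E).

*A diffuse block is unstable.* The remaining neurons could have overlaps as small as $k^{-1/2}$. A single rotation then gains too little to beat the error terms. We instead average (6) over all rotations in the block, and choose the boundary of the block by a pigeonhole argument (Appendix F).

## IV. Discussion

The low-order components play two different roles. The quadratic component keeps the student close enough to an orthogonal frame that almost no teacher neuron can be missed or shared. The linear component distinguishes a neuron from its negative, and so creates spurious minima. Its force has rank one, however, and it can sustain only a bounded amount of the energy $E$. The plateau has energy of order $k$.

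This reconciles two observations. ReLU students often fail to find the teacher exactly [3], yet their sign-insensitive order parameters approach the ideal values at large width [2]. For an orthonormal teacher, the second statement holds at every local minimum, whichever one training selects.

It also gives the plateau geometry a second use. In [2], the directions that preserve the low-order components carry reduced gradient noise. Here the same directions supply the negative curvature that completes specialization. We do not need to assume that the dynamics is confined to the plateau manifold.

## V. Concluding perspectives

Our constant $C$ is not explicit, and the theorems allow a bounded number of unmatched neurons. Removing these exceptions would be a natural step toward classifying the minima by their sign patterns. The polynomial in Theorem 3 is not optimized, and the sample size $k^4/(\log k)^2$ predicted in [2] for ReLU remains to be proved. Finally, the rotations (7) preserve the quadratic loss because the teacher is orthonormal. A Gaussian teacher with $k\propto d$ would require different test directions.

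## Appendix A: Properties of ReLU-like activations

### 1. Examples and regularity

Integration by parts and Parseval's identity give
$$
\mu_{2j+2}=\frac{(-1)^j}{2\pi}\int\widehat{\sigma''}(\xi)\,\xi^{2j}e^{-\xi^2/2}\,d\xi .
$$
For piecewise linear $\sigma$, the transform $\widehat{\sigma''}$ is constant. Hence $|\mu_{2j+2}/\mu_2|=(2j-1)!!$ and $g=\arcsin$.

For softplus, $\widehat{\sigma''}=\pi\xi/\sinh\pi\xi$ is positive and decreasing in $|\xi|$. By Chebyshev's association inequality, the ratio lies in $(0,(2j-1)!!]$. For GELU, $\widehat{\sigma''}=(1+\xi^2)e^{-\xi^2/2}$, and the ratio equals $(2j-1)!!\,2^{-j}(2j+3)/3$. Both activations therefore satisfy (1) term by term.

On a pair of unit spheres, the first two derivatives of $(u\cdot v)^\ell$ are $O(\ell)$. By (1), $\sum_\ell\ell\gamma_\ell<\infty$. Hence $E$ is $C^2$ in the directions $u_j$, and (3) and (5) follow by termwise differentiation. In the sums in (5), a term whose overlap equals $\pm1$ is zero.

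### 2. Scalar inequalities

Put $\kappa=\pi/2-1=0.57079\ldots<4/7$. The function $h$ is an odd power series with nonnegative coefficients, starting at degree three. Thus $\phi(t)/t^2$ is nondecreasing in $|t|$, and
$$
4\gamma_4t^2\le\phi(t)\le\kappa t^2,\qquad h'\ge3\phi,\qquad K_2(t)\le\tfrac12tg(t),\qquad |h(t)|\le\tfrac47tg(t).\tag{A1}
$$
In particular, $0\le r_j\le\kappa$. We also have
$$
\sqrt{1-t^2}\,\phi(t)\le\tfrac19,\qquad\text{and}\qquad \phi(t)\le0.26\,t^2\ \text{ when }t^2\le\tfrac23.\tag{A2}
$$
For the first bound, set $t=\sin\vartheta$. By (1) and Taylor expansion to order six, the left side is at most
$$
\vartheta\cot\vartheta-\cos\vartheta\le\frac{\vartheta^2}6-\frac{23\vartheta^4}{360}\le\frac5{46}.
$$
The second bound follows from monotonicity and $\arcsin\sqrt{2/3}<0.956$.

For piecewise linear $\sigma$, we have $\gamma_0=1$ and $h(1)=K_2(1)=\kappa$. In this case,
$$
tg(t)-|h(t)|-K_2(t)/\kappa\ge0\qquad(|t|\le1).\tag{A3}
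$$
Indeed, the left side is even, and for $t\ge0$ it equals
$$
(1-t)\sum_{\ell\ge4}\gamma_\ell\big[\kappa^{-1}(t^2+t^3+\dots+t^{\ell-1})-\ell t^{\ell-1}\big].
$$
Since $\kappa^{-1}>7/4$, the brackets for $\ell=4,6,8$ are at least $-t^5/2$, $t^5$ and $5t^5/2$. The later brackets are nonnegative. The corresponding coefficients are $1/24$, $1/80$ and $5/896$, and $-\frac1{48}+\frac1{80}+\frac{25}{1792}>0$.

### 3. Entrywise products

We use Schur's bound. If $Y_{ji}=x_j\cdot y_i$, then
$$
\|Y\odot Z\|\le\max_j|x_j|\,\max_i|y_i|\,\|Z\|.\tag{A4}
$$
Here $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_*$ for the nuclear norm.

## Appendix B: The stress matrix

### 1. Stable configurations

Put $N=\sum_jn_j-k$. We first show that in cases (F) and (U), a local minimum has no zero neuron. Define
$$
\Phi(u)=\sum_mn_mK(u\cdot u_m)-\sum_iK(u\cdot e_i).
$$
Replacing a zero neuron by $tu$, with $t>0$, changes $E$ by $t\Phi(u)+O(t^2)$. This remains true after renormalization in case (F). A zero neuron therefore forces $\Phi\ge0$.

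In case (F), averaging over $u$ gives $N\ge0$, whereas $\sum_jn_j\le\sqrt{k(k-1)}$. In case (U), $\Phi(u_m)=0$ for every nonzero neuron, so
$$
2E=\sum_mn_m\Phi(u_m)-\sum_i\Phi(e_i)\le0.
$$
The student would then equal the teacher. This is impossible with fewer than $k$ neurons, because the teacher has kinks on $k$ distinct hyperplanes.

Differentiating in $n_j$ now gives the radial equation
$$
N+\tau n_j+\gamma_1\Delta\cdot u_j+\sum_mn_mK_2(q_{jm})=\sum_iK_2(U_{ji})\in[0,1].\tag{B1}
$$
Here $\tau$ is a Lagrange multiplier in case (F), and $\tau=0$ in case (U).

In case (U), multiply (B1) by $n_j$ and sum. Using $\Delta\cdot(\Delta+\mathbf 1)\ge-k/4$, we obtain
$$
(N-1)\sum_jn_j+\kappa\sum_jn_j^2\le\gamma_1k/4.\tag{B2}
$$

Call a configuration *stable* if all $n_j>0$, if (9) holds with some $\varepsilon_0\le1$, and if (B1) holds in cases (F) and (U). Local minima are stable for every $\varepsilon_0$. To prove Theorems 1 and 2, it suffices to prove (8) for stable configurations with small $\varepsilon_0$.

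For bounded $k$, the norms are bounded, by (B2) in case (U), and (8) is trivial. We therefore assume that $k$ is large.

*Conventions.* Until Appendix G, all configurations are stable and $\varepsilon=\varepsilon_0/k$. Constants $C$ depend only on $\sigma$ and are uniform in $\varepsilon_0\le1$. The symbol $\omega_j$ denotes nonnegative numbers with $\sum_j\omega_j\le C$. Both may change from line to line. Rows correspond to student neurons, and columns to teacher neurons.

### 2. Two negative eigenvalues

**Lemma 1.** *At most two eigenvalues of $M$ are below $-\varepsilon$.*

*Proof.* Otherwise there is a two-dimensional space $Y\perp\nu$ on which $M+\varepsilon$ is negative definite. The matrices $X$ with columns in $Y$ and $XP^\perp=0$ form a space of dimension $2k$.

For these matrices, the symmetric form $XA^\top+AX^\top$ vanishes on $Y^\perp\times Y^\perp$. Such forms make up a space of dimension $2k-1$. Hence some nonzero $X$ is shielded. It makes the right side of (6) negative, which is impossible. ∎

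### 3. A priori bounds

Let $M_-\succeq0$ denote the negative part of $M$.

**Lemma 2.** *The quantities $\|A\|$, $\|M\|$, $\operatorname{tr}M_-$, $\sqrt k\,\gamma_1|\Delta|$ and $\|AP^\perp\|_*$ are at most $C$. Consequently,*
$$
G=MA+R,\qquad\|R\|_*\le C.\tag{B3}
$$
*In case* (U), *$|N|\le C$. In case* (F) *with $\tau<0$, we have $\sum_j(n_j-1)^2=-2N\le24$.*

*Proof.* Write $M=\Gamma-\operatorname{diag}(D_j)$, where $\Gamma_{jm}=\nu_j\nu_mg(q_{jm})$ for all $j,m$. Then
$$
D_j=\sum_mn_mq_{jm}g(q_{jm})+\gamma_1\Delta\cdot u_j+|P^\perp u_j|^2-r_j .
$$
Every principal $3\times3$ submatrix of $\Gamma$ is at most $5\operatorname{diag}(n_j)$ in the semidefinite order. By Lemma 1,
$$
D_j\le5n_j+1\quad\text{for all but two indices }j.\tag{B4}
$$

*Step 1: the norms.* Let $n_{\max}=\max_jn_j$. We claim that
$$
k/C\le\sum_jn_j\le Ck,\qquad n_{\max}\le C\sqrt k,\qquad n_{\max}\le C(1+\gamma_1|\Delta|).\tag{B5}
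$$
This is trivial in case (S). In the other cases, (B1) gives $-N\le\tau n_j+D_j+1$. If $N<0$, some index in (B4) has $n_j\le2$. Thus, whatever the sign of $N$,
$$
-N\le12+2\max(\tau,0).
$$
When $\tau\ge0$, substituting this into (B1) gives
$$
\kappa n_j+\tau(n_j-2)\le13+\gamma_1|\Delta|.\tag{B6}
$$
This proves the last bound of (B5) for $\tau\geq0$.

In case (U), (B2) and $N\ge-12$ give $|N|\le C$ and $\sum_jn_j^2\le Ck$. So (B5) holds.

In case (F), $\sum_j(n_j-1)^2=-2N$, which settles the case $\tau<0$. For $\tau\ge0$, only the lower bound on $\sum_jn_j$ remains. If $\tau\le k/4$, it follows from the bound on $-N$. If $\tau>k/4$, then (B6) and $|\Delta|\le2k$ give $n_{\max}\le C$, and $\sum_jn_j\ge k/n_{\max}$.

*Step 2: the operator norm.* Put $a=\|A\|$, so that $1/C\le a\le C\sqrt k$. Expanding $h$ in powers, and using (A4) and the Schur product theorem, gives
$$
\|G\|\le a,\qquad AA^\top\preceq\Gamma\preceq2a^2I .
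$$
Also $|D_j|\le Ca^2+\gamma_1|\Delta|$. Equation (3) therefore gives $\gamma_1|\nu||\Delta|\le Ca^3+a\gamma_1|\Delta|$. It follows that
$$
\gamma_1|\Delta|\le Ca^3/\sqrt k.\tag{B7}
$$
Indeed, if $a\le|\nu|/2$, we absorb the last term. Otherwise $a\ge\sqrt k/C$, and we use $|\Delta|\le Ck$. In particular, $|D_j|\le Ca^2$.

Take unit top singular vectors with $A\zeta=a\xi$. Then $\xi_j^2\le n_j/a^2$. Together with (B4), this gives $\sum_jD_j\xi_j^2\le Cn_{\max}$. Moreover, $\xi^\top\Gamma\xi\ge a^2$ and $\xi^\top AP^\perp\zeta\ge0$. By (B7),
$$
\gamma_1(\xi\cdot\nu)(\Delta\cdot\zeta)=\frac{\gamma_1}a\big((\Delta+\mathbf 1)\cdot\zeta\big)(\Delta\cdot\zeta)\ge-Ca^2 .
$$
Evaluating $\xi^\top\nabla\zeta$ now yields $a^3\le Can_{\max}+Ca^2$, and so $a^2\le Cn_{\max}$.

By (B5) and (B7), $n_{\max}\le C+Cn_{\max}k^{-1/4}$. For large $k$, this bounds $n_{\max}$, and hence $a$, $\|M\|$ and $\sqrt k\,\gamma_1|\Delta|$. Lemma 1 gives $\operatorname{tr}M_-\le2\|M\|+k\varepsilon\le C$.

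*Step 3: the remainder.* By (3),
$$
(M+I)AP^\perp=(\nabla-\gamma_1\nu\Delta^\top)P^\perp .
$$
The right side has bounded nuclear norm, since $\|\nabla\|_*\le\sqrt k\|\nabla\|_F\le1$. All but two eigenvalues of $M+I$ exceed $1/2$. Hence $\|AP^\perp\|_*\le C$, and (B3) follows from (3). ∎

## Appendix C: Conditioning of the student

Put $c_j=\max_i|U_{ji}|$ and $s_j=\sqrt{1-c_j^2}$.

**Lemma 3.**

(a) *We have $\lambda_j\ge-\omega_j$ and $|\lambda_j-r_j+\alpha_j|\le\omega_j$.*

(b) *The spectral projection $\Pi$ of $AA^\top$ onto eigenvalues below $3/7$ has rank at most $C$.*

(c) *We have $\sqrt{\alpha_j}\le\sqrt{7/3}\,s_j\phi(c_j)+\sqrt{\omega_j}$.*

(d) *All but $C$ rows satisfy $0.85\le n_j\le1.15$. Moreover, for some orthogonal projection $\Pi'$ of rank at most $C$,*
$$
AA^\top\preceq M+1.17\,I+C\,\Pi'.\tag{C1}
$$

*Proof.* We distinguish two situations. The *flat* situation is case (S), or case (F) with $\tau<0$. There, $\sum_j(n_j-1)^2\le24$.

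In the remaining *radial* situation, $\sigma$ is piecewise linear and $\tau\ge0$. Put $\vartheta=(\kappa+\tau)^{-1}\le1/\kappa$ and $\bar n=\vartheta(\kappa-N)$. Then (B1) reads
$$
n_j=\bar n-\vartheta\Big[H(1)-\sum_iH(U_{ji})+\sum_{m\ne j}n_mK_2(q_{jm})+\tfrac12|P^\perp u_j|^2+\gamma_1\Delta\cdot u_j\Big].\tag{C2}
$$
The bracket is at least $-C/\sqrt k$, and $n_{\max}\ge1-12/k$. Therefore $n_j\le\bar n+o(1)$ and $\bar n\ge1-o(1)$ as $k\to\infty$.

*Part (a).* The first bound follows from $\lambda_j\ge-(M_-)_{jj}$. By (4), it implies
$$
\alpha_j+|P^\perp u_j|^2\le\kappa+\omega_j+o(1).
$$
In the radial situation, (C2) and (A1) then give
$$
n_j\ge\tfrac12-H(1)/\kappa-\omega_j-o(1).
$$
Since $H(1)/\kappa<1/8$, all but $C$ rows have $n_j\ge1/3$. This also holds in the flat situation. By Lemma 2,
$$
\sum_j\big(|P^\perp u_j|^2+\gamma_1|\Delta\cdot u_j|\big)\le C+3\|AP^\perp\|_F^2+\sqrt{3k}\,\gamma_1|A\Delta|\le C.\tag{C3}
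$$
This proves the second bound.

*Part (b).* Let $Z$ have zero diagonal and off-diagonal entries $\nu_j\nu_mh(q_{jm})$. Put $z_j=\sum_{m\ne j}n_m|h(q_{jm})|$, so that $z_j\le\frac47\alpha_j$. The inequality $2\nu_j\nu_m|x_jx_m|\le n_mx_j^2+n_jx_m^2$ gives $\pm Z\preceq\operatorname{diag}(z_j)$. Since $AA^\top=M+\operatorname{diag}(n_j-\lambda_j)-Z$, we get
$$
\operatorname{diag}(n_j-\lambda_j-z_j)\preceq AA^\top-M\preceq\operatorname{diag}(n_j-\lambda_j+z_j).\tag{C4}
$$
In the flat situation, $n_j-\lambda_j-z_j\ge n_j-\kappa-\omega_j$. In the radial situation, (C2), (C3) and (A3) give
$$
n_j-\lambda_j-z_j\ge\bar n-\vartheta H(1)-\sum_i(f-\vartheta H)(U_{ji})-\omega_j\ge\bar n-\kappa-\omega_j .
$$
The last step uses that $f-\vartheta H$ has nonnegative coefficients, so the sum is at most $f(1)-\vartheta H(1)$.

Now $1-\kappa>0.4292$. Hence all but $C$ entries on the left of (C4) exceed $0.429>3/7$. Lemma 1 proves (b).

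*Part (c).* Define the truncated inverse $B=A^\top(AA^\top)^{+}(I-\Pi)$. It satisfies
$$
AB=I-\Pi,\qquad BAA^\top=A^\top(I-\Pi),\qquad\|B\|^2\le7/3.\tag{C5}
$$
Fix $j$ and put $t=\phi(c_j)$. The vector $(G-tA)^\top e_j$ vanishes at a coordinate where $|U_{ji}|=c_j$. Its other coordinates are at most $t$ times those of $A^\top e_j$ in absolute value. Its norm is therefore at most $\nu_js_jt$.

By (B3),
$$
(I-\Pi)(M-t)e_j=B^\top(G-tA-R)^\top e_j .
$$
The sequences $|R^\top e_j|$, $|\Pi Me_j|$ and $|\Pi e_j|$ have bounded sums of squares. Also $|(M-t)e_j|^2\ge n_j\alpha_j$. This proves (c) for rows with $n_j\ge1/3$. The other rows are absorbed in $\omega_j$, because $\alpha_j\le2\|A\|^2$.

*Part (d).* By (c) and (A2), all but $C$ rows have $\alpha_j\le0.029$. In the radial situation, (C2) then gives $n_j\ge\bar n-0.1495$ for all but $C$ rows, since
$$
(H(1)+0.0145)/\kappa<0.1495.
$$
The mean of the $n_j$ is at most $1+C/k$, so $\bar n\le1.1495+o(1)$. This proves the bounds on $n_j$. In the flat situation they are immediate.

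Finally, $1.15+\frac47\cdot0.029<1.17$. The upper bound in (C4) and part (a) give (C1). ∎

## Appendix D: Matched neurons

**Lemma 4.** *There is a constant $\delta_*\in(0,1/2]$ with the following property. There is a set $\mathcal M$, consisting of all but $C$ of the rows with $s_a\le\delta_*$, whose largest entries lie in distinct columns $b(a)$, and*
$$
\sum_{a\in\mathcal M}\Big(s_a^2+\alpha_a+\sum_{m\ne a}n_mU_{m,b(a)}^2\Big)\le C.\tag{D1}
$$

*Proof.* Consider the rows with $s_a\le1/2$ and $n_a\ge0.85$. Let $b=b(a)$ be the column of the largest entry in absolute value, and put $v_a=\operatorname{sgn}(U_{ab})e_b$. Each column occurs at most $C$ times, since $\|A\|\le C$.

We have $|u_a-v_a|^2\le2s_a^2$. Lemma 3(c) therefore gives
$$
\alpha_a+\sum_{m\ne a}n_mU_{mb}^2\le3\alpha_a+2|A(u_a-v_a)|^2\le Cs_a^2+\omega_a.\tag{D2}
$$

Set $y_a=\nu_ae_a-Av_a$. Since $\sum_ay_ay_a^\top\preceq CI$ and $\operatorname{tr}M_-\le C$, we have $y_a^\top My_a\ge-\omega_a$. Expand this form using (B3) and Lemma 3(a). The terms $e_a^\top Rv_a$ and $v_a^\top A^\top Rv_a$ have bounded absolute sums, because $\|R\|_*\le C$. We obtain
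$$
2(1-c_a)h(c_a)+\alpha_a\le\sum_{i\ne b}f(U_{ai})+\frac1{n_a}\sum_{m\ne a}n_mf(U_{mb})+\omega_a .
$$
The left side is at least $h(1/2)s_a^2$.

On the right, use $f(t)\le t^4$. The first sum is at most $s_a^4$. By (D2), the rows with $n_m\ge0.85$ contribute at most $Cs_a^4+\omega_a$ to the second term. The other rows are bounded in number, so their contribution is summable over $a$. Thus
$$
s_a^2\le Cs_a^4+\omega_a .
$$
For a small constant $\delta_*$, it follows that $s_a^2\le\omega_a$ whenever $s_a\le\delta_*$. With (D2), this proves (D1) for these rows.

A row that shares its column with another such row contributes at least a positive constant to that sum. We discard these rows, which number at most $C$. ∎

We call the rows in $\mathcal M$, the columns $b(a)$ and the entries $(a,b(a))$ *matched*.

## Appendix E: Instability of intermediate overlaps

**Lemma 5.** *For every $\delta>0$, at most $C(\delta)$ unmatched entries satisfy $|U_{ab}|\ge\delta$.*

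### 1. Choosing an entry

Let $\mathcal N(t)$ be the supremum, over stable configurations of all large sizes, of the number of unmatched entries with $|U_{ab}|\ge t$. Suppose that
$$
c=\sup\{t:\mathcal N(t)=\infty\}>0.
$$
By Lemma 4, $c<1$. Put $s=\sqrt{1-c^2}$.

Each row or column has at most $C/c^2$ entries of size at least $c/2$. By (D1), all matched rows and columns together contain at most $C/c^2$ unmatched entries of that size.

For small $\iota>0$, we have $\mathcal N(c-\iota)=\infty$ and $\mathcal N(c+\iota)<\infty$. We can therefore choose a sequence of stable configurations with $k\to\infty$, and entries $(a,b)$, such that:

- $|U_{ab}|\to c$ and $n_a\ge0.85$;
- all entries in row $a$ and column $b$ have size at most $c+o(1)$;
- the row errors $\omega_a$ from Lemma 3, $|\Pi e_a|$, $(M_-)_{aa}$ and $\operatorname{dist}(Be_a,\mathcal V)$ tend to zero;
- the column errors $|Re_b|$, $|\Pi'Ae_b|$, $(A^\top M_-A)_{bb}$ and $\operatorname{dist}(e_b,\mathcal V)$ tend to zero.

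The last two requirements can be met because each listed error has a bounded sum or sum of squares. It therefore exceeds $\iota$ in only $C(\iota)$ rows or columns. For $\operatorname{dist}(Be_a,\mathcal V)$, use $\|P^\perp B\|_F\le C$ and the fact that $\mathcal V$ has codimension at most one in the teacher span.

### 2. Two stability inequalities

Put
$$
v=\operatorname{sgn}(U_{ab})e_b,\qquad x=Av,\qquad p=\nu_aBe_a,\qquad \phi=\phi(c).
$$
Pass to a subsequence along which the following limits exist:
$$
\beta=\lim|p-u_a|,\qquad\theta=\lim(p-u_a)\cdot v,\qquad\hat\alpha=\lim\frac{\alpha_a}\phi,
$$
$$
\rho=\lim\frac1\phi\sum_{i\ne b}f(U_{ai}),\qquad\chi=\lim\frac1{n_a\phi}\sum_{m\ne a}n_mf(U_{mb}).
$$
By (C5), $u_a\cdot p\to1$ and $u_a-p=B(Au_a-\nu_ae_a)+o(1)$. Also $|Au_a-\nu_ae_a|^2\le\alpha_a$. Hence $|p|^2\to1+\beta^2$. Using Lemma 3(c) and the monotonicity of $\phi(t)/t^2$, we find
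$$
|\theta|\le s\beta,\qquad\hat\alpha\ge\frac{3\beta^2}{7\phi},\qquad\beta\le\frac73s\phi,\qquad\rho\le s^2\min\Big(1,\frac{s^2}{c^2}\Big).\tag{E1}
$$
By (B3) and Lemma 3(a),
$$
\frac{x^\top Mx}{n_a\phi}\to c^2+\chi,\qquad\frac{\nu_ae_a^\top Mx}{n_a\phi}\to c,\qquad\frac{\lambda_a}\phi\to c^2+\rho-\hat\alpha.\tag{E2}
$$

The quadratic form of $M$ at $\nu_ae_a-x/c$ is at least $-o(1)$. This gives the first inequality:
$$
\chi\ge c^2(s^2+\hat\alpha-\rho).\tag{E3}
$$

Next, project $v$ and $p$ onto $\mathcal V$ and form the rotation (7). It equals $xp^\top-\nu_ae_av^\top+o(1)$ in Frobenius norm. Keep only column $b$ on the left of (6), and divide by $n_a\phi$. By (E2),
$$
3(s^2-c\theta)^2+3(c+\theta)^2\chi\le(1+\beta^2)(c^2+\chi)-2c(c+\theta)+c^2+\rho-\hat\alpha .
$$
Write $y=s^2$ and $\Lambda=3(c+\theta)^2-1-\beta^2$. Dropping the nonnegative term $3c^2\theta^2$ gives the second inequality:
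$$
\Psi:=3y^2+2c\theta(1-3y)-c^2\beta^2+\hat\alpha-\rho+\Lambda\chi\le0.\tag{E4}
$$
We now show that $\Psi>0$.

### 3. Large overlaps: $0<y\le1/3$

By (E1) and (A2), $\beta^2\le(7/27)^2<1/14$. The inequality $(c+\theta)^2\ge\frac67c^2-6\theta^2$ gives
$$
\Lambda\ge\tfrac{18}7(1-y)-\tfrac97y-\tfrac{15}{14}\ge\Lambda_0:=\tfrac32-4y>0 .
$$
Put $z=\beta/s$. Use (E3), together with $\hat\alpha\ge3\beta^2/(4c^2)$, $\rho\le y^2/c^2$ and $|\theta|\le yz$. Then
$$
\frac\Psi y\ge\Big[3y-\frac y{c^2}+\Lambda_0(1-2y)\Big]-2(1-3y)z+\Big[\frac3{4c^2}-c^2+\frac34\Lambda_0\Big]z^2 .
$$
The first bracket is at least $\frac32-\frac{11}2y+8y^2$, which exceeds $\frac65(1-3y)$. The second is at least $\frac78-\frac54y\ge\frac78(1-3y)$. Therefore
$$
\Psi/y>(1-3y)\big(\tfrac65-2z+\tfrac78z^2\big)\ge0 .
$$

### 4. Small overlaps: $1/3\le y<1$

Now $c^2\le2/3$. By (A2) and (E1),
$$
\hat\alpha\ge1.648\,\beta^2/c^2,\qquad|\theta|\le0.61\,c^2s^2 .
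$$
By (C1) and the bound on the entries of column $b$,
$$
|x|^4\le x^\top AA^\top x\le(\phi+1.17)|x|^2+o(1).
$$
Hence $c^2+\chi\le\limsup|x|^2/n_a\le(0.174+1.17)/0.85<1.6$. Since $\Psi$ is affine in $\chi$, it suffices to check $\chi=0$ and $\chi=0.6+y$.

At $\chi=0$, minimizing over $\beta$ gives
$$
\Psi\ge3y^2-\rho-2cs(3y-1)\beta+\frac{1.2\beta^2}{c^2}\ge3y^2-\rho-\frac{y\,c^4(3y-1)^2}{1.2}.
$$
Here $c^2(3y-1)\le1/3$, and (E1) gives $3y^2-\rho\ge y/2$. So $\Psi\ge y/2-y/10>0$.

At $\chi=0.6+y$, use $\rho\le y$ and $\Lambda\ge3c^2-1+6c\theta-\beta^2$. This gives
$$
\Psi\ge0.4+0.8c^2+5.6\,c\theta+\hat\alpha-1.6\beta^2 .
$$
We have $\hat\alpha\ge1.6\beta^2$. Since $cs^2\le0.385$, we also have $5.6c|\theta|\le1.32c^2$. Thus $\Psi\ge0.4-0.52c^2>0$.

Both ranges contradict (E4). This proves Lemma 5. ∎

## Appendix F: Instability of a diffuse block

**Lemma 6.** *If $\varepsilon_0$ is a sufficiently small constant, the number $m$ of unmatched rows is at most $C$.*

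### 1. The block

For $0<\delta<1/2$, let $J_\delta$ be the set of columns whose entries $U_{ab}$ all have size below $\delta$. These columns are unmatched. By Lemma 5, they include all but $C(\delta)$ of the $m$ unmatched columns.

Write $J=J_\delta$, and let $P_J$ be the coordinate projection. Call row $a$ *inner* if $|u_a-P_Ju_a|\le10^{-3}$ and $n_a\ge0.85$. By (D1) and Lemmas 2 and 3(d),
$$
\sum_{a\in\mathcal M}|P_Ju_a|^2\le C,\qquad\sum_{a\notin\mathcal M}|u_a-P_Ju_a|^2\le C(\delta).
$$
Consequently,
$$
\#\{\text{inner rows}\}\ge m-C(\delta),\qquad\sum_{a\text{ not inner}}n_a|P_Ju_a|^2\le C(\delta).\tag{F1}
$$

Define
$$
F_\delta=\sum_a\sum_{b\in J_\delta}n_af(U_{ab}),
$$
and let $F'_\delta$ be the contribution of the rows that are not inner. By (A1) and Cauchy–Schwarz, each inner row contributes at least $2\gamma_4/m$. Hence
$$
m>2C(\delta)\quad\Longrightarrow\quad F_\delta\ge\gamma_4.\tag{F2}
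$$

### 2. Averaging over rotations

We claim that there are constants $\delta_0$ and $C_1$, independent of $\delta$, such that
$$
F_\delta\le C_1(F'_\delta+\delta+\varepsilon_0)\qquad(\delta\le\delta_0).\tag{F3}
$$

Let $\mathcal V'\subset\mathcal V$ consist of the vectors $z$ supported on $J$ for which $Az$ is orthogonal to $\nu$, to the range of $\Pi'$, and to the eigenvectors of $M$ with eigenvalue below $-\varepsilon$. Its codimension in $\mathbb R^J$ is at most $C$. Let $T$ be the orthogonal projection onto $\mathcal V'$, and put
$$
S=TA^\top(M+\varepsilon)AT\succeq0.
$$
By (3), $S=TA^\top(G+\nabla+\varepsilon A)T$.

On the columns in $J$, the matrix $G$ is the entrywise product of $A$ with $(\phi(U_{ab}))$. The rows of the latter matrix have Euclidean norm at most $\delta$. So (A4) gives $\|GP_J\|\le C\delta$. Since $P_J-T$ has bounded rank,
$$
\|S\|\le C\delta+o(1),\qquad\operatorname{tr}S\le F_\delta+C(\delta+\varepsilon_0).\tag{F4}
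$$
For a unit vector $z\in\mathcal V'$, (C1) gives $|Az|^4\le\|S\|+1.17|Az|^2$. For small $\delta_0$ and large $k$, we conclude that $\|AT\|^2\le1.18$.

Put $v_b=Te_b$ and $p_a=Tu_a$. Call a column $b\in J$ *good* if $|e_b-v_b|\le10^{-3}/(1+\|A\|)$. Such a column has $|Ae_b|^2\le1.19$. Call an inner row *good* if $|u_a-p_a|\le2\cdot10^{-3}$.

Since $P_J-T$ has bounded rank, at most $C$ columns of $J$ and $C$ inner rows are not good. Each contributes at most $C\delta^2$ to $F_\delta$.

For a good row and column, take the shielded direction $X=A(v_bp_a^\top-p_av_b^\top)$. For small $\delta_0$, we have $|p_a\cdot v_b|=|u_a\cdot v_b|\le0.01$, and
$$
X_{ab}^2=n_a\big(|p_a|^2|v_b|^2-(p_a\cdot v_b)^2\big)^2\ge0.84 .
$$
Keep only this entry on the left of (6). Since $S\succeq0$, we get
$$
2.52\,\phi(U_{ab})\le1.01\big(v_b^\top Sv_b+p_a^\top Sp_a\big).
$$

Multiply by $n_aU_{ab}^2$ and sum over good rows and columns. The sum of the terms $v_b^\top Sv_b$ is at most $1.19\operatorname{tr}S$. The sum of the terms $p_a^\top Sp_a$ is at most $\operatorname{tr}(STA^\top AT)\le1.18\operatorname{tr}S$. Thus
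$$
2.52\,(F_\delta-F'_\delta-C\delta^2)\le2.4\operatorname{tr}S .
$$
Together with (F4), this proves (F3).

### 3. Choosing the threshold

By (F1) and (F3), $F_{\delta_0}\le C_2$ for some constant $C_2$. For $\delta'<\delta$, split $J_\delta$ into $J_{\delta'}$ and its complement. By (F1),
$$
F'_\delta\le F_\delta-F_{\delta'}+C(\delta)\,\delta'^2.
$$
Choose $\delta_1\le\delta_0$ with $4C_1\delta_1<\gamma_4$, and take $\varepsilon_0=\delta_1$. Choose a decreasing sequence of constants with $C(\delta_t)\delta_{t+1}^2\le\delta_1$.

The numbers $F_{\delta_t}$ are nonincreasing and lie in $[0,C_2]$. Hence some $t\le1+C_2/\delta_1$ has $F_{\delta_t}-F_{\delta_{t+1}}\le\delta_1$. For this $t$, we have $F'_{\delta_t}\le2\delta_1$, and (F3) gives $F_{\delta_t}<\gamma_4$.

By (F2), $m\le2C(\delta_t)$. There are boundedly many possible values of $t$, so Lemma 6 follows. ∎

### 4. Proof of Theorems 1 and 2

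By Lemmas 4 and 6,
$$
\sum_{j=1}^k(s_j^2+\alpha_j)\le C.
$$
In the radial situation, (C2) and (C3) now give $\sum_j|n_j-\bar n|\le C$. Here we use $0\le H(1)-\sum_iH(U_{ji})\le s_j^2$. Since either $|N|\le C$ or $\sum_jn_j^2=k$, it follows that $|\bar n-1|\le C/k$. Thus, in both situations,
$$
|N|\le C,\qquad\sum_j(n_j-1)^2\le C,\qquad\sum_jn_j^2=k+O(1).
$$
Extend $a\mapsto b(a)$ to a permutation $\pi$, and use the signs of the matched entries. The first and third bounds in (8) follow.

Finally, (2) gives
$$
\begin{aligned}
2E\le{}&\gamma_0N^2+\gamma_1|\Delta|^2+K_2(1)\sum_j(n_j-1)^2\\
&+\sum_jn_j\alpha_j+2\sum_jn_j\big(K_2(1)-K_2(c_j)\big).
\end{aligned}
$$
Every term is bounded, since $K_2(1)-K_2(c_j)\le2s_j^2$. Hence $\mathcal L\le C/k$. ∎

## Appendix G: Training dynamics

### 1. Proof of Theorem 3(a)

We use two published results.

- If a $C^1$ function on a bounded open set is definable in an o-minimal structure, then every gradient trajectory that stays in a compact subset has finite length [19].
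- For a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set [20].

For piecewise linear $\sigma$, we have $K(t)=\gamma_1t+\sqrt{1-t^2}+t\arcsin t$. This function is definable in the structure of restricted analytic functions. The first result, applied to $E\circ\mathsf P$, shows that every trajectory converges to a critical point.

The time-one map of the flow is a $C^1$ diffeomorphism. Its derivative at a critical point is $e^{-\operatorname{Hess}}$. By the second result, almost every trajectory has a limit with $\operatorname{Hess}\succeq0$. Theorem 2 applies to this limit. ∎

### 2. Proof of Theorem 3(b)

We may assume that $d\ge2$.

*Smoothness.* The function $K(u\cdot v)$ has a Lipschitz Hessian on a pair of unit spheres. For softplus and GELU, this follows from $\sum_\ell\ell^3\gamma_\ell<\infty$. In the piecewise linear case, its only nonsmooth part near $u=\pm v$ is $|u\mp v|^3$ times a smooth function.

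Choose $L\ge kd$, polynomial in $d$, that bounds $E\circ\mathsf P$, its first two derivatives, and the Lipschitz constant of its Hessian, on matrices whose rows have norm at least $1/2$. Set $\eta=1/L$.

*One step.* Suppose for now that every minibatch error has norm at most $\varrho^2$. For small $\varrho$, Taylor's formula gives
$$
\mathbb E_t\,E(W_{t+1})\le E(W_t)-\frac{\|\nabla\|_F^2}{2L}+L^2\varrho^2,\tag{G1}
$$
where $\mathbb E_t$ conditions on the past.

*One block.* Choose $\Theta$, polynomial in $d$, such that $\Theta\ge4d\,l_0$. Here $l_0=\lceil CLk\log(\Theta L)\rceil$, with $C$ a large constant. Below, "poly" denotes a polynomial in $d$ that does not depend on $\varrho$. We take $\varrho$ to be a sufficiently small inverse polynomial.

We claim that if $W_t$ violates (9), then a block of at most $l_0$ steps decreases the expected energy by at least $\Theta L^2\varrho^2$.

If $\|\nabla\|_F^2\ge4\Theta L^3\varrho^2$, one step suffices by (G1). Otherwise the gradient condition in (9) holds. The Hessian $\mathsf H$ at $W_t$ then has least eigenvalue $-\lambda\le-\varepsilon_0/k$. Let $l$ be the least integer with
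$$
\lambda(1+\eta\lambda)^{2(l-1)}\ge4\Theta L^2 .
$$
Then $l\le l_0$ and $\|I-\eta\mathsf H\|^l\le\mathrm{poly}$.

In the tangent chart $x\mapsto\mathsf P(W_t+x)$, one step has the form
$$
x\mapsto x-\eta(\nabla+\mathsf Hx)+\varrho\,\Xi'+O\big(\mathrm{poly}\cdot(\|x\|_F+\varrho)^2\big),
$$
where $\Xi'$ is the tangent projection of the noise at $W_t$. By induction, for $l$ steps the iterates have norm at most $\mathrm{poly}\cdot\varrho$. They differ from those of the linear recursion by at most $\mathrm{poly}\cdot\varrho^2$.

The mean of the linear recursion performs gradient descent on the quadratic Taylor model of $E$, so it does not increase that model. The expected change of $E$ is therefore at most
$$
\frac{\varrho^2}2\sum_{i=0}^{l-1}\operatorname{tr}\big[\mathsf H(I-\eta\mathsf H)^{2i}\big]+\mathrm{poly}\cdot\varrho^3\le\frac{L^2\varrho^2}2(l_0-4\Theta)+\mathrm{poly}\cdot\varrho^3\le-\Theta L^2\varrho^2 .
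$$
This proves the claim.

*Counting blocks.* Put $T=\lceil\varrho^{-2}\rceil$. Start a block at each time $t<T$ at which (9) fails and no earlier block is running. By (G1), every other step increases the expected energy by at most $L^2\varrho^2$.

Since $0\le E\le L$, the expected number of blocks is at most $2T/\Theta$. The expected fraction of iterates violating (9) is therefore at most $2l_0/\Theta\le1/(2d)$.

*Minibatch errors.* The argument applies to the process in which minibatch errors larger than $\varrho^2$ are replaced by zero. The activation is Lipschitz, so each error has second moment at most $\mathrm{poly}/n_{\rm b}$. By Chebyshev's inequality, a polynomial batch size makes this process agree with (10) for $T$ steps with probability at least $1-1/(2d)$. Theorem 2 completes the proof. ∎
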